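# Finding the Smallest Exact Aggregation of a Pseudo-Polynomial Network Flow Model: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative aggregation and disaggregation solves an integer flow model on nodes $0,\dots,W$ through relaxations in which consecutive nodes are merged. It can stop only at an *exact* aggregation, one that preserves the optimal value. We determine how close such a method can come to the smallest exact aggregation when each call to an integer programming solver counts as one step.

If $k^*$ nodes suffice and solutions use at most $N$ arcs, a reweighting scheme reaches an exact aggregation in $O(k^*\log W)$ iterations with at most $6Nk^*$ nodes. For the cutting-stock problem with $n$ items in total, one can take $N=n$. Our main result is that this exponent is optimal unless the polynomial hierarchy collapses. For every $\varepsilon>0$, approximating $k^*$ within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, even when $W$ is polynomial in $n$. If arbitrary relaxed networks are allowed and item sizes are written in binary, it is $\Sigma_2^p$-hard even to distinguish polynomial size from size $2^{n^{1-\varepsilon}}$.

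*Keywords:* integer programming, arc-flow models, aggregation, cutting stock, polynomial hierarchy

## 1. Introduction

Network flow models whose nodes are time instants or positions give strong formulations of routing and packing problems, but they are often too large to solve directly. One remedy is to merge nodes, solve the resulting relaxation, and split nodes until optimality is proved. Macedo et al. [12] applied this idea to vehicle routing. Clautiaux, Hanafi, Macedo, Voge and Alves [6] developed it into the Iterative Aggregation and Disaggregation Algorithm (IADA) for circulation models with side constraints. Dynamic discretization discovery [3] and the refinement of relaxed decision diagrams [18] follow the same principle. A survey is given in [7].

These methods are useful when the last network is small. The convergence theorem of [6] allows it to be the whole original network, and the rules proposed there for choosing and splitting nodes are compared experimentally. Later work minimizes the growth of the network in one iteration [10, 19, 21]. For service network design, this one-step problem is NP-hard [21]. The authors of [10] observe that many time points of the final network are unnecessary, and that removing points naively can prevent convergence (see also [17]).

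This leaves a basic question: if a small aggregated model proves optimality, can one of comparable size be found? NP-hardness does not answer it, because these methods already solve a mixed integer linear program (MILP) at every iteration. A meaningful lower bound must hold when MILP solving is free.

In this paper, we answer the question in that setting. Let $k^*$ be the number of nodes of a smallest exact aggregation.

- If solutions use at most $N$ arcs, an algorithm that both splits and merges nodes reaches an exact aggregation with at most $6Nk^*$ nodes (Theorem 1).
- For general circulation models, it is $\Sigma_2^p$-hard to distinguish $k^*\le W^{\varepsilon}$ from $k^*\ge(1-\varepsilon)W$ (Theorem 2).
- For cutting stock with $n$ items, it is $\Sigma_2^p$-hard to approximate $k^*$ within $n^{1-\varepsilon}$ (Theorem 3). This holds for polynomial $W$, and after any removal of item arcs that preserves the cutting patterns. Unless the polynomial hierarchy collapses, no polynomial-time disaggregation scheme improves the exponent of Theorem 1.
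- For cutting stock with sizes in binary and arbitrary relaxed networks, the hardness gap is exponential (Theorem 4). The restriction of [6] to intervals of nodes is therefore more than a convenience.

Theorem 1 adapts the reweighting technique of Clarkson [5] and of Brönnimann and Goodrich [4]. Theorem 2 follows easily from the hardness of succinct covering problems, due to Umans [15] and sharpened in [14]. The main work is in Theorems 3 and 4, where demands are the only side constraints and all the logic must be carried by item sizes. Their proofs use a digit encoding in the tradition of [8] and the path-splicing argument of branching program theory [20]. Theorem 4 is analogous to non-automatability results in proof complexity [1].

Section 2 defines the models and the problem. Section 3 presents the algorithm. Section 4 treats general models, Section 5 treats the cutting-stock problem, and Section 6 concludes.

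## 2. Circulation models and exact aggregations

### 2.1. The circulation model

We use the model of [6]. The node set is $\mathcal V=\{0,\dots,W\}$. Each *regular* arc $a$ has a tail $s(a)$, a head $t(a)>s(a)$ and a cost, and covers some elements of a set $\mathcal I$. The *dummy* arcs $(v,v+1)$ have cost zero and cover nothing. A return arc from $W$ to $0$ carries a flow $z$, which may have a cost and bounds.

Let $\mathcal A(i)$ be the set of arcs covering $i$. The model asks for an integer circulation of minimum cost such that
$$\ell_i\le\sum_{a\in\mathcal A(i)}x_a\le u_i\qquad\forall i\in\mathcal I.\tag{1}$$
We write $G$ for the network and $\mathrm{val}(G)$ for the optimal value.

**Definition 1** (exact scale). A *scale* is a set $S$ with $\{0,W\}\subseteq S\subseteq\mathcal V$. Its aggregated model is obtained by applying $\rho(v)=\max\{p\in S:p\le v\}$ to both ends of every arc. The sets $\rho^{-1}(p)$ are its *cells*. The scale is *exact* if the aggregated model has optimal value $\mathrm{val}(G)$.

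The aggregated model is a relaxation. By Lemma 1 of [6], every valid conservative aggregation has this form, up to making $W$ a cell of its own. We assume that all these models have optimal solutions.

**Problem 1** (minimum exact scale). Find an exact scale of minimum cardinality $k^*$.

IADA stops when the relaxed solution can be made feasible at the same cost, or when the lower and upper bounds meet. In both cases its last scale is exact.

A *candidate* $x$ is an assignment of nonnegative integers to the regular arcs and the return arc that satisfies all the bounds. It need not conserve flow. Its *overload set* is
$$O(x)=\Big\{p\in\{1,\dots,W\}:\sum_{a:\,s(a)<p\le t(a)}x_a>z\Big\},$$
where the sum is over regular arcs and is called the *load* at $p$.

**Lemma 1.** *A candidate $x$ extends to a solution of the aggregated model if and only if $O(x)\cap S=\emptyset$. Hence $S$ is exact if and only if it meets $O(x)$ for every candidate of cost less than $\mathrm{val}(G)$. If $x$ uses at most $N$ regular arcs, then $O(x)$ is a union of at most $N$ intervals.*

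*Proof.* Conservation in the aggregated network is equivalent to balance across the cuts $\{q\in S:q<p\}$, for $p\in S\setminus\{0\}$. Only the return arc enters such a set. The arcs leaving it are the regular arcs with $s(a)<p\le t(a)$ and the dummy arc $(p-1,p)$. This dummy arc crosses no other cut, and it can restore the balance exactly when the load at $p$ is at most $z$.

For the last statement, the load can increase from $p-1$ to $p$ only if $x$ uses an arc with tail $p-1$. □

### 2.2. The cutting-stock problem

There are $n$ items, counted with multiplicity, with integer sizes $w_i\le W$. A *pattern* is a set of items of total size at most $W$. We write OPT for the smallest number of patterns that cover all items.

The full arc-flow network [16] has an arc $(v,v+w_i)$ for each item $i$ and each $v\le W-w_i$. Every item must be covered at least once, and $z$ is minimized. In practice many item arcs are removed. We call the remaining network *complete* if every pattern is still covered by a path from $0$ to $W$. The full network is complete, and so is the network that keeps only the arcs needed to list items by non-increasing size.

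### 2.3. Oracle algorithms

An *oracle algorithm* is a deterministic algorithm that may write down MILPs and obtain an optimal solution of each in one step. Its guarantees must hold whichever optimal solutions are returned. If it runs in polynomial time, it can be simulated in polynomial time with an NP oracle.

Our reductions start from the $\Sigma_2^p$-complete problem of deciding whether a formula $\exists\alpha\,\forall\omega\;\psi(\alpha,\omega)$ is true [13]. A polynomial-time oracle algorithm for this problem would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy would collapse. By padding, we may assume that formulas are sufficiently long.

## 3. An iterative algorithm with a linear ratio

### 3.1. Choosing the scale

Let $N\ge1$ be a known bound on the number of regular arcs used by the solutions that the solver returns. For cutting stock we can take $N=n$: decreasing flows until each item is covered exactly once increases no load.

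A *feasibility check* is a procedure, depending only on $x$, that either fails or returns a feasible solution of the same cost. It must succeed when $O(x)=\emptyset$. Let $\lambda=\lceil\log_2(W+1)\rceil$.

**Algorithm 1: Aggregation by reweighting**

For $\kappa=1,2,4,\dots$, give weight 1 to each of the nodes $1,\dots,W$, and repeat the following $\kappa\lambda$ times.

1. Let $\Omega$ be the total weight. For $j=1,\dots,\kappa N$, let $p_j$ be the first node at which the cumulative weight reaches $j\Omega/(\kappa N)$. Set $S=\{0,p_1,\dots,p_{\kappa N}\}$.
2. Solve the aggregated model of $S$, obtaining $x$.
3. Stop if $x$ passes the check, or if a feasible solution of the same cost is known.
4. Double the weight of every node of $O(x)$.

The scale is rebuilt at each iteration, so nodes are both added and removed. After $j$ iterations of a phase, the weight function has at most $2Nj+1$ constant pieces. It can thus be maintained without listing $\mathcal V$.

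### 3.2. Convergence

**Theorem 1.** *Algorithm 1 stops with an optimal solution. Moreover:*

1. *It reaches an exact scale within $12k^*\lambda$ iterations, and every scale up to and including that one has at most $6Nk^*$ nodes.*
2. *Suppose that all optimal solutions for some scale with $k$ nodes pass the check. Then it stops within $12k\lambda$ iterations and never uses more than $6Nk$ nodes.*

*Proof.* An interval that avoids $S$ has weight less than $\Omega/(\kappa N)$. By Lemma 1, Step 4 therefore multiplies $\Omega$ by at most $1+1/\kappa$. At the end of a phase,
$$\Omega\le W(1+1/\kappa)^{\kappa\lambda}<8^{\lambda}.$$

Let $T$ be a set of $k$ nodes and let $\kappa\ge3k$. If $T$ met $O(x)$ in every iteration of a completed phase, some node of $T$ would have weight at least $2^{\kappa\lambda/k}\ge8^\lambda$. This is impossible.

The first phase with $\kappa\ge3k$ has $\kappa<6k$. Up to its end there are fewer than $12k\lambda$ iterations, each with at most $\kappa N+1\le6Nk$ nodes.

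For the first statement, let $T$ be a minimum exact scale. While $S$ is not exact, the algorithm does not stop and $x$ costs less than $\mathrm{val}(G)$. So $T$ meets $O(x)$, by Lemma 1.

For the second, let $T$ be the given scale, which is exact. If $T$ misses $O(x)$, then $x$ is feasible for $T$ and costs at most $\mathrm{val}(G)$. It is therefore optimal for $T$ and passes the check. Taking $T=\mathcal V$ shows that the algorithm always stops. Its answer is optimal because each aggregated model is a relaxation. □

**Corollary 1.** *For the full cutting-stock network, an oracle algorithm finds an exact scale with at most $6nk^*$ nodes in time polynomial in $n$, $k^*$ and $\log W$.*

*Proof.* Compute an optimal packing with the assignment formulation, and use it in Step 3. An item links two cells when the first cell, shifted by the size of the item, meets the second. So each aggregated model can be built directly from $S$. □

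## 4. Hardness for general circulation models

### 4.1. Succinct hitting sets

A nondeterministic circuit with $M$ inputs describes the family $\mathcal B$ of subsets of $\{1,\dots,M\}$ that it accepts. Let $\tau$ be the minimum size of a set meeting every member of $\mathcal B$. The next proposition is essentially due to [14, 15]. We prove the form that we need.

**Proposition 1.** *Fix $\delta\in(0,1)$. From a formula $\exists\alpha\forall\omega\,\psi$ one can compute in polynomial time a nondeterministic circuit with $M$ inputs and at most $M^{1+\delta}$ gates, where $M$ is at least the length of the formula. The circuit accepts only nonempty sets. If the formula is true, then $\tau\le M^\delta$. If it is false, then $\tau\ge(1-\delta)M$.*

*Proof.* Assume that $\alpha$ has $m$ bits and that $\psi$ has length at most $m$.

Guruswami, Umans and Vadhan [9] construct explicit extractors with constant error and logarithmic seed length that extract any fixed fraction less than one of the min-entropy. Listing the outputs over all seeds gives the following, for a constant $c=c(\delta)$. Let $M$ be a power of two with $M^2\le2^m$. For each binary string $\gamma$ of length at most $m$, a set $\Gamma(\gamma)\subseteq\{1,\dots,M\}$ can be computed in time $m^c$. The sets of any $K=\lceil2M^{1+\delta/2}\rceil$ distinct strings together cover at least $(1-\delta)M$ points.

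Take $M$ between $m^{c'}$ and $2m^{c'}$, for a large constant $c'$. Given a set $B$, call a string *alive* if $\Gamma(\gamma)\cap B=\emptyset$ for each of its prefixes $\gamma$, including itself. Put $B$ in $\mathcal B$ if $|B|>\delta M$ and, for every alive $\alpha$ of length $m$, some $\omega$ falsifies $\psi(\alpha,\omega)$.

If $|B|>\delta M$, fewer than $K$ strings are alive. The circuit lists them level by level. At each level it forms at most $2K$ extensions and computes their sets $\Gamma$. It looks up these points in $B$ by sorting the requests together with the input bits, and sorts again to collect the survivors. At the end it guesses one $\omega$ per survivor. With sorting networks [2], this takes $Km^{O(c)}\le M^{1+\delta}$ gates.

If $\alpha$ witnesses that the formula is true, then $\alpha$ is not alive for any $B\in\mathcal B$. The sets $\Gamma$ of its prefixes therefore form a hitting set, of size at most $(m+1)m^c\le M^\delta$. If the formula is false, $\mathcal B$ contains every set of more than $\delta M$ points, so $\tau\ge(1-\delta)M$. □

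### 4.2. Few nodes or nearly all nodes

**Theorem 2.** *For every $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish $k^*\le W^\varepsilon$ from $k^*\ge(1-\varepsilon)W$, for circulation models with at most $W^{1+\varepsilon}$ regular arcs.*

*Proof.* Apply Proposition 1 with $\delta=\varepsilon/2$. Write the circuit as a CNF formula of linear size, with $Z$ variables. Set $W=M+1$ and fix $z=Z$.

Create an element for each variable, to be covered exactly once, and one for each clause, to be covered at least once. Each literal gets an arc that covers its variable and the clauses containing it. The positive literal of input $p$ gets the arc $(p-1,p)$. All other literals get arcs $(M,W)$. One more element, to be covered exactly $Z$ times, is covered only by an arc $(0,M)$. All these arcs have cost zero. Finally, an arc $(M,W)$ of cost one covers all variables and clauses.

This last arc gives a feasible solution of cost one. The candidates of cost zero are the satisfying assignments, and the overload set of such a candidate is its set of true inputs. These overload sets are exactly the members of $\mathcal B$, and none is empty. Thus $\mathrm{val}(G)=1$, and Lemma 1 gives $k^*=\tau+2$. □

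## 5. Application to the cutting-stock problem

It is convenient to treat aggregated networks as a special case of a wider class.

**Definition 2** (relaxed network). A *relaxed network* for a cutting-stock instance is a digraph with a source and a sink, and with no cycles other than loops. Each arc covers at most one item, and each pattern is covered by some source-sink path. Paths may include loops. The *value* of the network is the minimum value of an integer flow covering all items. The network is *exact* if its value is OPT.

We will give each item a *coarse* size and a *fine* size. The coarse sizes simulate a circuit and are cheap to represent. The fine sizes matter only in certain rolls, and enforcing the capacity of any one of these rolls is expensive. The difficulty is to decide which ones to pay for.

### 5.1. Encoding a circuit in the item sizes

**Definition 3** (comparator). A *comparator* consists of integers $r,d\ge2$, nonnegative integers $\varphi_i(j)$ for $1\le i\le r$ and $0\le j<d$, and a threshold $\Phi$. For $y\in\{0,\dots,d-1\}^r$, write
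$$\varphi_J(y)=\sum_{i\in J}\varphi_i(y_i),\qquad \varphi(y)=\varphi_{\{1,\dots,r\}}(y).$$
The vector $y$ is *tight* if $\varphi(y)=\Phi$, and *overfull* if $\varphi(y)>\Phi$. We require that tight vectors exist. The comparator has *spread* $\sigma$ if, whenever $|J|=\lfloor r/2\rfloor$, each value of $\varphi_J$ is taken by at most a fraction $1/\sigma$ of the tight vectors.

Fix a comparator and a nondeterministic circuit with $L$ gates, whose input consists of $M$ such vectors $y^1,\dots,y^M$ in binary. We build an instance in three steps.

**Step 1: a circulation with restricted values.** Write the circuit as a 3-CNF formula of linear size. We form a directed multigraph $H$ in which each edge $e$ has a set $D_e$ of allowed values. It has a root, a vertex for each Boolean variable, a vertex for each clause, a vertex for each coordinate $y^g_i$, and a *test vertex* for each $g=1,\dots,M$. Its edges are as follows.

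- The variables of a clause send edges to it with allowed values $\{0,1\}$, $\{0,2\}$ and $\{0,4\}$, respectively. The clause sends an edge to the root, allowing the sums that encode its satisfying assignments.
- Bit number $l$ of $y^g_i$ sends an edge with values $\{0,2^l\}$ to the vertex of $y^g_i$. That vertex sends an edge $e^g_i$ with values $\{0,\dots,d-1\}$ to test vertex $g$.
- Test vertex $g$ sends an edge $e^g_0$ with values $\{0,\dots,r(d-1)\}$ to the root.
- The root sends each variable an edge with two allowed values: zero, and the sum of the positive values on the edges leaving that variable.

Conservation at a variable forces its outgoing edges to be all zero or all positive. Conservation at the root follows from conservation elsewhere. Hence the values that allowed circulations take on the edges $e^g_i$, $i\ge1$, are exactly the accepted inputs.

**Step 2: coarse sizes.** Number the vertices and edges of $H$ together by $1,\dots,Z$, and identify each with its number. For each edge $e$, each end $v$ of $e$ and each $j\in D_e$, create an item $(e,v,j)$, called a *token*. Its *charge* is $j$ if $v$ is the head of $e$, and $-j$ otherwise. Its *polynomial* is
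$$P_{e,v}(X)=(X+e)^2(X+v)^2.$$

Let $\beta$ be one more than the sum, over all tokens, of $P_{e,v}(1)+2j$. The coarse size of a token is $\beta P_{e,v}(\beta)$ plus its charge, which is positive. The coarse size of a set of tokens determines both its total charge and the sum of its polynomials. The first is read modulo $\beta$, and the second from the digits in base $\beta$.

Let $C$ be one more than twice the total coarse size of all tokens. For each vertex $v$, and each edge $e$ with ends $v',v''$, put
$$Q_v=\sum_{e\ni v}P_{e,v},\qquad Q_e=(|D_e|-1)(P_{e,v'}+P_{e,v''}).$$
For each $b\in\{1,\dots,Z\}$, create an *anchor* item of coarse size $C-\beta Q_b(\beta)$.

The charges sum to zero, and $\sum_bQ_b$ is the sum of all token polynomials. So each anchor has coarse size greater than $C/2$, and all items together have coarse size $ZC$.

There are $n=O(L+Mrd)$ items, and all allowed values are $O(n)$. Consequently
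$$C\le n^{c_0}\quad\text{for an absolute constant }c_0.\tag{2}$$

**Step 3: fine sizes.** Let $\Lambda=1+\sum_{i,j}\varphi_i(j)$. For $i\ge1$, the token $(e^g_i,g,j)$ has fine size $\varphi_i(j)$. The anchor of a test vertex has fine size $\Lambda-1-\Phi$. All other fine sizes are zero. The size of an item is $\Lambda$ times its coarse size plus its fine size, and
$$W=\Lambda C+\Lambda-1.$$

The *test set* $T_g(y)$ consists of the anchor of $g$, the *coordinate tokens* $(e^g_i,g,y_i)$ for $i=1,\dots,r$, and the token $(e^g_0,g,\sum_iy_i)$. Its coarse size is $C$, and its size is $W+\varphi(y)-\Phi$. It is therefore a pattern unless $y$ is overfull.

Call a partition of the items *perfect* if it has $Z$ parts, each of coarse size $C$.

**Lemma 2.** *Every perfect partition has among its parts the sets $T_1(y^1),\dots,T_M(y^M)$, for some accepted input. Conversely, every accepted input arises in this way from a perfect partition whose other parts are all patterns.*

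*Proof.* Each part of a perfect partition contains exactly one anchor. The tokens in the part of anchor $b$ have total charge zero, and their polynomials sum to $Q_b$.

We have $Q_b(-b)=0$, and token polynomials are nonnegative on the real line. So every token $(e,v,j)$ in this part has $P_{e,v}(-b)=0$, which means $b\in\{e,v\}$.

Consider an edge $e$ with ends $v'$ and $v''$. The polynomials $P_{e,v'}$ and $P_{e,v''}$ are linearly independent, so the part of $e$ contains $|D_e|-1$ tokens from each end. Its charge is zero, so the two remaining tokens have the same value $j$. They must lie in the parts of $v'$ and $v''$, respectively. Assign the value $j$ to $e$. Zero charge in the part of each vertex is then flow conservation, and Step 1 gives an accepted input.

Conversely, an allowed circulation defines a perfect partition by the same rule. Each part other than a test set has fine size at most $\Lambda-1$, so it is a pattern. □

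**Lemma 3.** *Suppose that every accepted input contains an overfull vector. Then $\mathrm{OPT}=Z+1$, and the following hold for every relaxed network.*

1. *If, for some accepted input, each $T_g(y^g)$ is covered by a path, then the network is not exact.*
2. *Suppose that no loop covers an item, and that the coarse sizes along any path sum to at most $C$. If the network is not exact, then for some accepted input each $T_g(y^g)$ is exactly the item set of a path, without repetition.*

*Proof.* The size of a token is less than $2\Lambda$ times its coarse size, so all tokens fit in one roll. With one roll per anchor, this gives $\mathrm{OPT}\le Z+1$. A pattern has coarse size at most $C$, so a packing in at most $Z$ rolls would be a perfect partition. By Lemma 2, one of its parts would exceed $W$.

The first statement follows from the converse part of Lemma 2. For the second, at most $Z$ paths cover items of total coarse size $ZC$. They must form a perfect partition, and Lemma 2 applies. □

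### 5.2. The cost of enforcing one roll

A test set has $r+2$ *slots*: the anchor, and one token for each of $e^g_0,\dots,e^g_r$. The *profile* of a subset of $T_g(y)$ is its set of slots together with its total charge. For fixed $g$, the profile determines the coarse size. The number of profiles is at most
$$R=2^{r+3}rd.$$

A relaxed network *enforces* $g$ if no path covers a set $T_g(y)$ with $y$ overfull.

For each tight $y$, choose a path covering $T_g(y)$, and mark one arc for each item of this set. Cut the path just after the $\lfloor r/2\rfloor$-th marked coordinate token. We call the node at the cut the *middle node* of $y$, and the marked items before it the *prefix* of $y$.

**Lemma 4.** *Suppose that the comparator has spread $\sigma$ and that the network enforces $g$. For any choice of paths, there are at least $\sigma/R$ tight vectors whose prefixes have the same profile and whose middle nodes are pairwise distinct.*

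*Proof.* Some profile is shared by at least a fraction $1/R$ of the tight vectors. Let $J$ be its set of coordinates. On these vectors, $\varphi_J$ takes at least $\sigma/R$ values. Keep one vector for each value.

Suppose that two of them, $y$ and $y'$, have the same middle node, with $\varphi_J(y)>\varphi_J(y')$. Follow the path of $y$ up to its cut, and then the path of $y'$ from its cut. The marked items of the new path fill each slot once and have total charge zero. They therefore form $T_g(y'')$, where $y''$ agrees with $y$ on $J$ and with $y'$ elsewhere. But
$$\varphi(y'')=\varphi_J(y)+\Phi-\varphi_J(y')>\Phi,$$
so the network does not enforce $g$, a contradiction. □

### 5.3. Hardness of the minimum exact scale

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a polynomial-time reduction from formulas $\exists\alpha\forall\omega\,\psi$ to pairs consisting of an integer $k$ and a cutting-stock instance with $n$ items and $W\le n^{O_\varepsilon(1)}$. For every complete network of the instance:*

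- *if the formula is true, then $k^*\le k$;*
- *if the formula is false, then $k^*>n^{1-\varepsilon}k$.*

*Proof.* Apply Proposition 1 with $\delta=\varepsilon/6$. Let $h\ge2$ be a constant with $\delta h\ge2c_0$, and let $r=2h$. Let $d$ be a prime between $M^\delta$ and $2M^\delta$. We may assume $d>r$. Constants hidden below depend only on $\varepsilon$.

*The comparator.* Put
$$\varphi_i(j)=\sum_{l=0}^{h-1}(i^lj\bmod d)\,(rd)^l.$$
Adding at most $r$ such numbers causes no carry in base $rd$. So $\varphi_J(y)$ determines $\sum_{i\in J}i^ly_i$ modulo $d$ for $0\le l<h$. When $|J|=h$, this Vandermonde system determines $y$ on $J$.

Since $0\le\varphi(y)<(rd)^h$, some value $\Phi$ is taken by at least $(d/r)^h$ vectors. We find it by enumeration. If two tight vectors have the same value of $\varphi_J$, with $|J|=h$, they also have the same value on the complement of $J$, and so they are equal. The comparator thus has spread $\sigma=(d/r)^h$. Also $\Lambda=O(d^{h+1})$ and $R=O(d)$.

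*The instance.* Apply Section 5.1 to a circuit that accepts $(y^1,\dots,y^M)$ when
$$\{g:y^g\text{ is overfull}\}\in\mathcal B.$$
Testing one vector takes a polylogarithmic number of gates, so $M\le n=O(M^{1+\delta})$. By (2), $C\le M^{2c_0}\le d^h$, and $W$ is polynomial in $n$. The members of $\mathcal B$ are nonempty, so Lemma 3 applies. We call $\{\Lambda b,\dots,\Lambda b+\Lambda-1\}$ *block* $b$, for $0\le b\le C$.

*Upper bound on $k^*$.* Let $U$ be a hitting set of size $\tau$. Let $S$ consist of:

- the node $W$ and the multiples of $\Lambda$ in $\mathcal V$;
- every number in $\mathcal V$ that is the size of a subset of some $T_g(y)$ with $g\in U$.

Such a subset has fine size less than $2\Lambda$. Hence
$$|S|\le C+2+2\Lambda R\,\tau.\tag{3}$$

Each cell lies in one block, and an item arc advances the block number by at least the coarse size of its item. The hypotheses of Lemma 3(2) therefore hold. If $S$ were not exact, some path would cover exactly a set $T_g(y)$ with $g\in U$ and $y$ overfull.

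Let $q_1<q_2<\cdots$ be the partial sums of the item sizes along this path. We show by induction that the original head of its $j$-th item arc is at least $q_j$. This is clear for $j=1$. If it holds for $j$, then $q_j\le W$, so $q_j\in S$. The next item arc starts in the cell of $q_j$ or in a later cell. Its original tail is thus at least $q_j$, and its head at least $q_{j+1}$.

It follows that $T_g(y)$ has size at most $W$, a contradiction. So $S$ is exact.

*Lower bound on $k^*$.* Let $S$ be any exact scale, and let $U$ be the set of tests that its aggregated network enforces.

We claim that $U$ is a hitting set. If some $B\in\mathcal B$ avoided $U$, we could choose for each $g\in B$ an overfull vector whose test set is covered by a path, and for every other $g$ a tight vector. This input is accepted, which contradicts Lemma 3(1).

Fix $g\in U$. For each tight vector, choose a path covering its test set in the original complete network. The test set has size exactly $W$, so this path contains no other arc. In its aggregated image, the middle node is therefore the cell containing the size of the prefix.

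By Lemma 4, at least $\sigma/R$ prefixes with a common profile have their sizes in distinct cells. These sizes lie in a single block:

- If the profile excludes the anchor, it is block $b$, where $b$ is the coarse size of the prefix.
- If the profile includes the anchor, it is block $C-b$, where $b$ is the coarse size of the rest of the test set.

This block contains at least $\sigma/R-1$ nodes of $S$.

Different tests give different blocks. Indeed, in both cases $b<C/2$, so the block determines $b$. Moreover, $b$ is the coarse size of a set of tokens at vertex $g$, taken from at least $h\ge2$ distinct edges. So $b$ determines their polynomial sum
$$(X+g)^2\sum_e(X+e)^2,$$
whose only real root is $-g$. We conclude that
$$|S|\ge(\sigma/R-1)\,\tau.\tag{4}$$

*The gap.* Set $k=C+2+2\Lambda Rd=O(d^{h+3})$. If the formula is true, then $\tau\le d$, and (3) gives $k^*\le k$. If it is false, (4) gives $k^*=\Omega(Md^{h-1})$, so
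$$k^*/k=\Omega(M^{1-4\delta}).$$
Since $n^{1-\varepsilon}=O(M^{1-5\delta})$, the result follows for large $M$. □

**Corollary 2.** *For the full cutting-stock network, with $W$ and the demands written in unary, deciding whether $k^*\le k$ is $\Sigma_2^p$-complete. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, there is no $\varepsilon>0$ for which a polynomial-time oracle algorithm always finds an exact scale with at most $n^{1-\varepsilon}k^*$ nodes.*

*Proof.* For membership in $\Sigma_2^p$, guess a scale and a packing, and check that no solution of the aggregated model uses fewer rolls. Hardness is Theorem 3. An algorithm with the stated ratio would decide the formula, by comparing the size of its output with $n^{1-\varepsilon}k$. □

When $W$ is polynomial, IADA with a non-degenerate disaggregation scheme makes polynomially many iterations [6]. Corollary 2 therefore covers every choice of initial scale, feasibility check and disaggregation scheme that is computable in polynomial time with a MILP solver. It also covers any such procedure that deletes nodes afterwards.

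### 5.4. Arbitrary relaxed networks

The union of two scales excludes every candidate that either of them excludes. Arbitrary networks cannot be combined so cheaply, and the next proof exploits this.

**Theorem 4.** *There is an absolute constant $c_1$ such that, for every $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish the following cases for cutting-stock instances with $n$ items and sizes written in binary:*

- *some exact relaxed network has at most $n^{c_1}$ nodes and arcs;*
- *every exact relaxed network has at least $2^{n^{1-\varepsilon}}$ nodes.*

*Proof.* Assume that $\alpha$ has $M$ bits and that $\psi$ has length at most $M$. Let $r$ be a prime between $M^{2/\varepsilon}$ and $2M^{2/\varepsilon}$.

*The comparator.* Consider the multigraph on $\mathbb Z_r$ with *cycle edges* $\{i,i+1\}$ and *chords* $\{i,i^{-1}\}$, for $i\ne0,\pm1$. These graphs are expanders [11, Section 2.2]. Thus, for an absolute constant $\eta>0$, at least $\eta r$ edges leave any set of $\lfloor r/2\rfloor$ vertices. Orient the edges and number them $1,\dots,m$, starting with the cycle edges in cyclic order.

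Fix an integer $q$ with $q^\eta\ge8$, and let $d=q^3$. Identify the coordinates with the vertices. Read $y_i$ as three digits in base $q$, and assign one digit $y_{i,f}$ to each edge $f$ at $i$. If $f$ goes from $i$ to $i'$, put $\Delta_f=y_{i',f}-y_{i,f}$.

Let $f$ contribute $q^{m-f}y_{i',f}$ to $\varphi_{i'}$ and $q^{m-f}(q-1-y_{i,f})$ to $\varphi_i$. With $\Phi=q^m-1$, we get
$$\varphi(y)-\Phi=\sum_fq^{m-f}\Delta_f.$$
So $y$ is tight when all $\Delta_f$ vanish, and overfull when the first nonzero one is positive. An overfull vector has *type 0* if that edge is a cycle edge, and *type 1* if it is a chord.

In a uniformly random tight vector, the common digits of the edges are independent and uniform. The value of $\varphi_J$ determines the digits of all edges with exactly one end in $J$. The comparator therefore has spread $\sigma=8^r$, and $\sigma/R\ge2^r$ for large $r$.

*The instance.* Apply Section 5.1 to the following circuit. It accepts when every $y^g$ is overfull and some $\omega$ falsifies $\psi(\alpha,\omega)$, where $\alpha_g$ is the type of $y^g$. It has $O(Mr)$ gates. Hence $n=O(Mr)$, and $r\ge n^{1-\varepsilon}$ for large $M$. Lemma 3 applies.

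*If the formula is false,* every choice of overfull vectors is accepted. By Lemma 3(1), an exact network must enforce some test. By Lemma 4, it has at least $2^r$ nodes.

*If the formula is true,* let $\alpha$ be a witness. We place several layered networks in parallel between a common source and sink. The nodes of each layer record what is remembered about the items read so far.

The first network represents all sets of coarse size at most $C$ that are not test sets. It takes or skips each item in turn, starting with the anchors and then reading the tokens grouped by edge and end. It remembers the coarse size, the anchor taken, and a constant number of flags that tell whether the choices are consistent with a test set. By (2), its size is polynomial in $n$.

For each $g$, a further network represents sets $T_g(y)$. It reads the anchor, then the coordinate tokens, and then the last token, which is determined by the running sum of the coordinates. It keeps all vectors that are not overfull and excludes those of type $1-\alpha_g$, as follows.

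- To exclude type 0, read the coordinates around the cycle. Reject if the first nonzero difference on a cycle edge is positive.
- To exclude type 1, use one branch for each cycle edge $f$, which accepts if $\Delta_f\ne0$. One more branch reads the two ends of each chord consecutively, in the order of the chords. It rejects if the first nonzero difference on a chord is positive.

Besides the running sum, each branch remembers only a constant number of digits and a sign.

The whole network covers every pattern, has at most $n^{c_1}$ nodes and arcs, and satisfies the hypotheses of Lemma 3(2). If it were not exact, there would be an accepted input in which each $y^g$ has type $\alpha_g$. Some $\omega$ would then falsify $\psi(\alpha,\omega)$, a contradiction. □

Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no oracle algorithm therefore finds an exact relaxed network in time polynomial in the input length and the size of the smallest one. Running it with a polynomial time limit would separate the two cases. For scales, Corollary 1 provides such an algorithm.

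## 6. Conclusions

For the cutting-stock problem, an iterative method can find an exact scale within a factor $6n$ of the smallest. Unless the polynomial hierarchy collapses, no polynomial-time method guarantees a factor $n^{1-\varepsilon}$, even with free calls to a MILP solver. For general circulation models, the same exponent is tight in terms of the number of arcs in a solution. For arbitrary relaxed networks, the hardness gap is exponential.

These are worst-case results, and we have not tested Algorithm 1 computationally. It remains open whether a better ratio is possible when each roll holds at most three items, or for natural distributions of instances.
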